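\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}

\title{On stable points of monotone operators and saddle functions in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a monotone operator with nonempty values on an open subset of a Hilbert space is pointwise H\"older continuous, with every exponent below $1/3$, at a dense set of points. In infinite dimensions no exponent above $1/3$ can be guaranteed at even one point, not even for the gradient of a $C^1$ convex--concave function. When the convex variable is infinite-dimensional and the concave variable is a real number, the critical exponent is $1/2$. In particular, the differentiability theorems of Alexandrov for saddle functions and of Mignot for monotone operators can fail at every point. For convex programs whose optimal value is finite and continuous in the canonical parameters, the primal and dual solutions are both strict of every order above $4$ (above $3$ for one constraint) at a dense set of parameters, and these two numbers cannot be lowered. The endpoint exponents, and the exact exponent for a concave variable of finite dimension at least two, are left open.
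\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

Second-order conditions serve to certify that a solution is strict of order $2$, which in turn controls its response to errors in the data. For data that are not twice differentiable, such conditions are stated through generalized derivatives. It is then necessary to know whether these derivatives exist anywhere, and whether a small perturbation can always produce the order $2$. This paper answers both questions for saddle functions and primal--dual pairs of convex programs in Hilbert spaces, and determines what remains true for general monotone operators.

Let $\phi$ be a real function that is G\^ateaux differentiable at $z$. Its \emph{second-order directional derivative} in the sense of Demyanov and Pevnyi \cite{DP} is
\[
\phi''(z;d):=\lim_{t\downarrow0}\frac{2}{t^2}\big[\phi(z+td)-\phi(z)-t\langle\nabla\phi(z),d\rangle\big].
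\]
It was introduced in order to expand the extremal value of a game in a parameter. Ben-Tal and Zowe \cite{BZ}, Ginchev and Ivanov \cite{GI}, and Tuyen, Yao, Wen and Xiao \cite{TYWX} used it to obtain sufficient conditions for strict solutions of order $2$ of scalar and vector problems. As explained in \cite{JN} and \cite[Remark 2.1]{TYWX}, the form of these conditions depends on whether the gradient is \emph{stable} at $z$, that is, on whether $\|\nabla\phi(z')-\nabla\phi(z)\|=O(\|z'-z\|)$.

In finite dimensions both properties are typical for the functions that arise in convex optimization. Mignot \cite{Mignot} extended Alexandrov's theorem by showing that a maximal monotone operator is differentiable almost everywhere in the interior of its domain. This covers convex functions and also saddle functions, such as Lagrangians and optimal values. In a Hilbert space, Fabian \cite{Fabian} proved that the subdifferential of a continuous convex function is stable at a dense set of points. Second derivatives of such functions were studied by Borwein and Noll \cite{BN} and by Matou\v skov\'a and Zaj\'\i\v cek \cite{MZ}, and Wang \cite{Wang} has recently shown that they exist densely, in the G\^ateaux sense, on separable Hilbert spaces. For monotone operators, the theorems of Kenderov \cite{Kenderov} and of Preiss and Zaj\'\i\v cek \cite{PZ} provide many points of continuity, but give no rate.

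We show that a universal rate exists and that it is not the Lipschitz one. Consider the supremum of the exponents $\alpha\le1$ such that every operator of a given class is pointwise $\alpha$-H\"older at a dense set of points. For infinite-dimensional Hilbert spaces $X$ and $Y$, its value is as follows.
\begin{center}
\begin{tabular}{lcl}
class & critical exponent & source\\ \hline
subdifferentials of convex functions on $X$ & $1$ & \cite{Fabian}\\
subdifferentials of saddle functions on $X\times\R$ & $1/2$ & Theorems \ref{thm:scalar} and \ref{thm:lorenz}\\
subdifferentials of saddle functions on $X\times Y$ & $1/3$ & Theorems \ref{thm:monotone} and \ref{thm:nested}\\
monotone operators on $X$ & $1/3$ & Theorems \ref{thm:monotone} and \ref{thm:nested}
\end{tabular}
\end{center}
Here the functions are continuous, and the operators have nonempty values, on an open set. On $\ell_q$ with $1<q\le2$, the number $1/3$ becomes $(q-1)/(q+1)$. In Hilbert spaces the counterexamples can be taken of class $C^1$, and at each point they fail to have a finite Demyanov--Pevnyi derivative in some direction. Thus the theorems of Fabian and Wang do not survive the addition of a single concave variable.

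The remainder of this section fixes the notation. Section \ref{sec:positive} proves the existence of stable points, and Section \ref{sec:sharp} shows that the exponents cannot be increased. Section \ref{sec:programs} applies these results to convex programs and convex vector optimization problems.

All spaces are real, and $B(z,r)$ is the open ball with center $z$ and radius $r$. For $q>1$ we put $q':=q/(q-1)$. A product of two spaces carries an $\ell_s$-combination of their norms; the choice of $s\in[1,\infty]$ affects only constants. We write
\[
\Delta\phi(z;d):=\phi(z+d)+\phi(z-d)-2\phi(z).
\]

\begin{definition}
Let $E$ be a Banach space, let $W\subset E$ be open, and let $T\colon W\rightrightarrows E^*$ have nonempty values. Put $\omega_T(z;r):=\diam T(B(z,r))$ whenever $B(z,r)\subset W$.
\begin{enumerate}
\item[(i)] $T$ is \emph{monotone} if $\langle u_1-u_2,z_1-z_2\rangle\ge0$ whenever $u_1\in T(z_1)$ and $u_2\in T(z_2)$.
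\item[(ii)] For $\alpha>0$, $T$ is \emph{$\alpha$-stable} at $z$ if $\omega_T(z;r)=O(r^\alpha)$ as $r\downarrow0$.
\item[(iii)] A point $\bar w$ is a \emph{strict minimizer of order $m$} of $\psi\colon E\to\R\cup\{+\infty\}$ if $\psi(\bar w)$ is finite and there is $c>0$ with $\psi(w)\ge\psi(\bar w)+c\|w-\bar w\|^m$ for all $w$ near $\bar w$.
\end{enumerate}
\end{definition}

Let $U\subset X$ and $V\subset Y$ be open convex subsets of Banach spaces. A \emph{saddle function} $L\colon U\times V\to\R$ is convex in its first variable and concave in its second. A bounded convex function on a ball is Lipschitz on smaller concentric balls, so a locally bounded saddle function is locally Lipschitz. For a continuous saddle function, the operator
\[
T_L(x,y):=\partial_xL(x,y)\times\partial_y(-L)(x,y)
\]
has nonempty values and is monotone \cite{RockSaddle}. We put
\[
\Omega_L(z;r):=\sup\big\{|\Delta L(z;d)|\,:\,d\in(X\times\{0\})\cup(\{0\}\times Y),\ \|d\|\le r\big\}.
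\]
If $g$ is convex and $u_\pm\in\partial g(x\pm h)$, then $0\le\Delta g(x;h)\le\langle u_+-u_-,h\rangle$. Hence, for small $r$,
\begin{equation}\label{eq:compare}
\Omega_L(z;r)\le r\,\omega_{T_L}(z;2r).
\end{equation}

A Banach space is \emph{$q$-smooth}, where $1<q\le2$, if its modulus of smoothness is $O(t^q)$. Hilbert spaces are $2$-smooth, and $\ell_q$ and $L^q(0,1)$ are $\min\{q,2\}$-smooth for $1<q<\infty$. We use two known facts.

\begin{lemma}[see \cite{Xu}]\label{lem:xu}
If $E$ is $q$-smooth, then there is $\kappa>0$ with the following property. For every $u\in E^*$ there is $e\in E$ such that $\|e\|=q'\|u\|^{q'-1}$ and
\[
\|u+v\|^{q'}\ge\|u\|^{q'}+\langle v,e\rangle+\kappa\|v\|^{q'}\qquad\forall v\in E^*.
\]
\end{lemma}

This expresses the uniform convexity of power type $q'$ of $E^*$. In a Hilbert space it is an identity, with $e=2u$ and $\kappa=1$.

\begin{lemma}[see {\cite[Theorem 2.28]{Phelps}}]\label{lem:bounded}
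A monotone operator with nonempty values on an open subset of a Banach space is locally bounded on that set.
\end{lemma}

\section{Existence of stable points}\label{sec:positive}

This section contains the two positive results. Neither assumes separability.

\begin{theorem}\label{thm:monotone}
Let $E$ be a $q$-smooth Banach space, $1<q\le2$, and put $\gamma:=(q-1)/(q+1)$. Let $T$ be a monotone operator with nonempty values on an open set $W\subset E$. Then there is a dense set of points $\bar z\in W$ such that, for some $c>0$ and all small $r>0$,
\begin{equation}\label{eq:modulus}
\omega_T(\bar z;r)\le r^{\gamma}\exp\big(c\sqrt{\ln(1/r)}\big).
\end{equation}
At these points $T$ is $\alpha$-stable for every $\alpha<\gamma$. In a Hilbert space, $\gamma=1/3$.
\end{theorem}

\begin{theorem}\label{thm:scalar}
Let $U$ be an open convex subset of a Hilbert space $X$, let $V\subset\R$ be an open interval, and let $L$ be a continuous saddle function on $U\times V$. Then $T_L$ satisfies \eqref{eq:modulus} with $\gamma=1/2$ at a dense set of points.
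\end{theorem}

The next lemma reduces both theorems to an estimate at one scale.

\begin{lemma}\label{lem:iteration}
Let $W$ be an open subset of a Banach space $E$, and let $T\colon W\rightrightarrows E^*$ be locally bounded with nonempty values. Let $\gamma>0$, $C\ge1$ and $0<\lambda_0\le1/2$. Suppose that, for every ball $B(a,\rho)\subset W$ on which $T$ is bounded and every $\lambda\in(0,\lambda_0]$, there is a point $a'$ such that
\begin{equation}\label{eq:onestep}
B(a',\lambda\rho)\subset B(a,\rho/2)\quad\text{and}\quad\omega_T(a';\lambda\rho)\le C\lambda^\gamma\,\omega_T(a;\rho).
\end{equation}
Then \eqref{eq:modulus} holds at a dense set of points of $W$.
\end{lemma}

\begin{proof}
Every nonempty open subset of $W$ contains a ball $B(a_0,\rho_0)$, with $\rho_0\le1$, on which $T$ is bounded. Apply \eqref{eq:onestep} successively with $\lambda=2^{-k}\lambda_0$, $k=0,1,\dots$. We obtain balls $B(a_k,\rho_k)$ such that
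\[
\rho_{k+1}=2^{-k}\lambda_0\rho_k,\qquad\omega_T(a_k;\rho_k)\le C^k(\rho_k/\rho_0)^\gamma\,\omega_T(a_0;\rho_0).
\]
Their centers converge to a point $\bar z$ with $\|\bar z-a_k\|\le\rho_k/2$ for all $k$. Given a small $r>0$, choose $k$ with $\rho_{k+1}<2r\le\rho_k$. Then $B(\bar z,r)\subset B(a_k,\rho_k)$ and $\rho_k<2^{k+1}r/\lambda_0$. Consequently $\omega_T(\bar z;r)\le C_1^{k+1}r^\gamma$, where $C_1\ge1$ does not depend on $r$. Finally, $2r\le\rho_k\le2^{-k(k+1)/2}$ gives $k^2\le2\log_2(1/r)$, and \eqref{eq:modulus} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monotone}]
By Lemmas \ref{lem:bounded} and \ref{lem:iteration}, it suffices to prove \eqref{eq:onestep} with $\lambda_0=1/4$. This is trivial if $\omega_T(a;\rho)=0$. Otherwise, choose $u_*\in T(a)$ and replace $T$ by the monotone operator
\[
z\mapsto\big(T(a+\rho z)-u_*\big)/\omega_T(a;\rho).
\]
We may thus assume that $a=0$, $\rho=1$, $\omega_T(0;1)=1$, and $\|u\|\le1$ for all $u\in T(B(0,1))$.

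Let $n\ge1$ be the integer part of $(4\lambda)^{-q/(q+1)}$, and put $s:=1/n$. Then
\begin{equation}\label{eq:s}
4\lambda\le s^{1+1/q}\le s\quad\text{and}\quad s^{1/q'}\le8\lambda^\gamma.
\end{equation}
The function
\[
M(t):=\sup\{\|u\|^{q'}\,:\,u\in T(z),\ \|z\|\le t\},\qquad0\le t\le1/2,
\]
is nondecreasing, with values in $[0,1]$. Dividing $[0,1/2]$ into $n$ equal parts, we find $t\in[0,(1-s)/2]$ such that $M(t+s/2)\le M(t)+s$. Choose $z_0$ and $u_0\in T(z_0)$ with
\[
\|z_0\|\le t\quad\text{and}\quad\|u_0\|^{q'}\ge M(t)-s.
\]
Let $e$ correspond to $u_0$ by Lemma \ref{lem:xu}, so that $\|e\|\le q'$. Put
\[
\sigma:=\frac{s}{4q'},\qquad a':=z_0+\sigma e.
\]

Take $z\in B(a',\lambda)$ and $u\in T(z)$, and put $v:=u-u_0$. By \eqref{eq:s}, we have $\|z\|<t+s/2\le1/2$. This gives the inclusion in \eqref{eq:onestep}, and also $\|u\|^{q'}\le\|u_0\|^{q'}+2s$. By Lemma \ref{lem:xu},
\begin{equation}\label{eq:upper}
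\kappa\|v\|^{q'}+\langle v,e\rangle\le2s.
\end{equation}
On the other hand, monotonicity gives
\begin{equation}\label{eq:lower}
0\le\langle v,z-z_0\rangle\le\sigma\langle v,e\rangle+\lambda\|v\|.
\end{equation}
Since $\lambda/\sigma\le q's^{1/q}$, it follows from \eqref{eq:upper} and \eqref{eq:lower} that
\[
\kappa\|v\|^{q'}\le2s+q's^{1/q}\|v\|.
\]
Writing $\|v\|=\xi s^{1/q'}$, we obtain $\kappa\xi^{q'}\le2+q'\xi$. As $q'>1$, the number $\xi$ is bounded by a constant $\xi_0$ that depends only on $q$ and $\kappa$. Therefore $\omega_T(a';\lambda)\le2\xi_0s^{1/q'}\le16\xi_0\lambda^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
We use the maximum norm on $X\times\R$ and prove \eqref{eq:onestep} with $\gamma=1/2$ and $\lambda_0=2^{-8}$. The normalization of the previous proof amounts to an affine change of variables, the subtraction of a linear function from $L$, and a multiplication by a positive number. Hence we may assume that $a=0$, $\rho=1$, $\omega_{T_L}(0;1)=1$, and $L$ is $1$-Lipschitz in each variable on $B(0,1)$.

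Put $N:=\lceil\lambda^{-1/2}\rceil$ and $\tau:=1/(4N)$. Then $N\le2\lambda^{-1/2}$ and $\tau\ge\lambda^{1/2}/8\ge2\lambda$. Divide $(-1/4,1/4)$ into $N$ intervals of length $2\tau$, with midpoints $y_1,\dots,y_N$, and put
\[
\Psi(x):=\frac1N\sum_{i=1}^NL(x,y_i)-16\|x\|^2,\qquad\|x\|<1.
\]
Choose $\bar x$ with $\Psi(\bar x)\ge\max\{\Psi(0),\sup\Psi-\lambda^2\}$. Then $16\|\bar x\|^2\le\|\bar x\|$, so $\|\bar x\|\le1/16$. For $\|h\|\le2\lambda$, the parallelogram law gives
\[
\frac1N\sum_{i=1}^N\Delta L\big((\bar x,y_i);(h,0)\big)\le2\lambda^2+32\|h\|^2\le130\lambda^2.
\]
All the terms of this sum are nonnegative. Hence
\begin{equation}\label{eq:each}
\Delta L\big((\bar x,y_i);(h,0)\big)\le260\lambda^{3/2}\qquad\text{for all $i$ and all $\|h\|\le2\lambda$.}
\end{equation}

The subgradients of the convex function $-L(\bar x,\cdot)$ are nondecreasing and lie in $[-1,1]$. So there is $\bar y\in\{y_1,\dots,y_N\}$ such that they vary by at most $2/N$ on $(\bar y-\tau,\bar y+\tau)$. Put $a':=(\bar x,\bar y)$, choose $(\bar u,\bar v)\in T_L(a')$, and consider the saddle function
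\[
G(h,t):=L(\bar x+h,\bar y+t)-L(\bar x,\bar y)-\langle\bar u,h\rangle+\bar vt,\qquad\|h\|\le2\lambda,\ |t|<\tau.
\]
We have $G(\pm h,0)\ge0$, so \eqref{eq:each} gives $0\le G(h,0)\le260\lambda^{3/2}$. By the choice of $\bar y$, we also have $|G(0,t)|\le2\tau/N\le\lambda/2$. Since $G$ is $2$-Lipschitz in $h$, it follows that $|G|\le5\lambda$.

By concavity, the slopes of $G(h,\cdot)$ on $[-\tau/2,\tau/2]$ are therefore at most $20\lambda/\tau\le160\lambda^{1/2}$ in absolute value. This improves the bound on $G$ to
\[
|G(h,t)|\le420\lambda^{3/2}\qquad\text{for }\|h\|\le2\lambda,\ |t|<\lambda.
\]
By convexity, for $|t|<\lambda$ the subgradients of $G(\cdot,t)$ on $B(0,\lambda)$ have norm at most $840\lambda^{1/2}$. Thus every element of $T_L(B(a',\lambda))$ is within $1000\lambda^{1/2}$ of $(\bar u,\bar v)$. Since $B(a',\lambda)\subset B(0,1/2)$, we obtain \eqref{eq:onestep} with $C=2000$.
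\end{proof}

\begin{remark}
Choosing an almost extreme value of $T$ and moving in a direction that exposes it is the device behind Kenderov's theorem; see \cite{Kenderov} and \cite[Chapter 2]{Phelps}. Maximizing a convex function minus a quadratic is the usual route to Fabian's theorem. The exponents come from the way these devices are balanced. In a Hilbert space, a step of length $s$ confines the values of $T$ to a set of diameter about $s^{1/2}$, on a ball of radius about $s^{3/2}$. The next section shows that this loss cannot be avoided.
\end{remark}

\section{Sharpness of the exponents}\label{sec:sharp}

We now give saddle functions whose second differences are large at every point and at every small scale. By \eqref{eq:compare}, they show that the estimates \eqref{eq:onestep} proved above are optimal up to a constant factor.

\begin{theorem}\label{thm:nested}
Let $1<q\le2$ and $\gamma:=(q-1)/(q+1)$. For $w\in\ell_{q'}$ put $\beta_k(w):=1-\sum_{j\le k}|w_j|^{q'}$, and define
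\begin{equation}\label{eq:nested}
L(x,y):=\sup_{\|w\|<1}\Big\{\langle w,x\rangle-\sum_{k=1}^\infty\frac{|y_k|^q}{\beta_k(w)^{q-1}}\Big\},\qquad x,y\in\ell_q.
\end{equation}
Then $L$ is a continuous saddle function, bounded on bounded sets, and
\[
\Omega_L(z;r)\ge r^{1+\gamma}\qquad\forall z\in\ell_q\times\ell_q,\ \forall r\in(0,1).
\]
In particular, there is no point at which $T_L$ is $\alpha$-stable for some $\alpha>\gamma$.
\end{theorem}

\begin{proof}
Denote the expression in braces by $\Phi(w;x,y)$. The function $(t,\beta)\mapsto|t|^q\beta^{1-q}$ is convex on $\R\times(0,\infty)$ and nonincreasing in $\beta$, and each $\beta_k$ is concave. Hence $\Phi$ is jointly concave in $(w,y)$. It is also affine in $x$. It follows that $L$ is convex in $x$ and concave in $y$. Moreover, $-\|y\|^q\le L(x,y)\le\|x\|$, so $L$ is continuous.

Fix $z=(x,y)$ and $r\in(0,1)$. Put $b:=r^{q/(q+1)}$ and $\delta:=r^{1+\gamma}$, so that
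\begin{equation}\label{eq:balance}
r\,b^{1/q'}=r^qb^{1-q}=\delta.
\end{equation}
Let $e_N$ be the $N$th unit vector. We distinguish two cases.

\smallskip
\noindent\textbf{Case 1.} There is $w$ with $\|w\|^{q'}<1-b$ and $\Phi(w;x,y)>L(z)-\delta/2$.

Put $w^{N}_\pm:=w\pm b^{1/q'}e_N$. As $N\to\infty$, we have $\|w^N_\pm\|^{q'}\to\|w\|^{q'}+b<1$. So, for large $N$, these vectors are admissible in \eqref{eq:nested}, and the numbers $\beta_k(w^N_\pm)$ are bounded below by a positive constant independent of $k$ and $N$. Also $\beta_k(w^N_\pm)=\beta_k(w)$ for $k<N$. Since $w_N\to0$, $x_N\to0$ and $\sum_{k\ge N}|y_k|^q\to0$, we obtain from \eqref{eq:balance} that
\[
\lim_{N\to\infty}\Phi(w^N_\pm;x\pm re_N,y)=\Phi(w;x,y)+r\,b^{1/q'}>L(z)+\delta/2.
\]
Hence $\Delta L(z;(re_N,0))>\delta$ for large $N$.

\smallskip
\noindent\textbf{Case 2.} Every $w$ with $\|w\|^{q'}<1-b$ satisfies $\Phi(w;x,y)\le L(z)-\delta/2$.

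Fix a sign and put $\eta_N:=|y_N\pm r|^q-|y_N|^q$. Then $\eta_N\to r^q$, and we consider only those $N$ for which $\eta_N>0$. For every $w$ with $\|w\|<1$,
\[
\Phi(w;x,y\pm re_N)=\Phi(w;x,y)-\eta_N\,\beta_N(w)^{1-q}.
\]
If $\beta_N(w)\le b$, the right-hand side is at most $L(z)-\eta_Nb^{1-q}$, which tends to $L(z)-\delta$ by \eqref{eq:balance}. If $\beta_N(w)>b$, put $\tilde w:=(w_1,\dots,w_N,0,0,\dots)$. Then $\|\tilde w\|^{q'}<1-b$, and $\beta_k(\tilde w)$ equals $\beta_k(w)$ for $k\le N$ and exceeds $b$ for $k>N$. Therefore
\[
\Phi(w;x,y\pm re_N)\le\Phi(w;x,y)\le\Phi(\tilde w;x,y)+\varepsilon_N\le L(z)-\delta/2+\varepsilon_N,
\]
where
\[
\varepsilon_N:=\Big(\sum_{k>N}|x_k|^q\Big)^{1/q}+b^{1-q}\sum_{k>N}|y_k|^q\longrightarrow0.
\]
Both bounds are independent of $w$. Hence $\limsup_NL(x,y\pm re_N)\le L(z)-\delta/2$ for either sign, and so $\limsup_N\Delta L(z;(0,re_N))\le-\delta$.

\smallskip
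In both cases $\Omega_L(z;r)\ge\delta$. The last assertion follows from \eqref{eq:compare}.
\end{proof}

For a scalar concave variable, the extremal function is a classical one. It is the integral of the decreasing rearrangement, familiar from Lorenz curves and from the conditional value-at-risk; see \cite{OR}.

\begin{theorem}\label{thm:lorenz}
For $x\in L^2(0,1)$ and $0<y<1$, put
\begin{equation}\label{eq:lorenz}
L(x,y):=\max\Big\{\int_0^1wx\,:\,0\le w\le1,\ \int_0^1w=y\Big\}.
\end{equation}
Then $L$ is a continuous saddle function with $|L(x,y)|\le\|x\|$, and
\[
\Omega_L((x,y);r)\ge r^{3/2}/\sqrt2\qquad\text{whenever }0<r<\min\{y,1-y\}.
\]
In particular, there is no point at which $T_L$ is $\alpha$-stable for some $\alpha>1/2$.
\end{theorem}

\begin{proof}
The function $L$ is a maximum of linear functions of $x$. It is concave in $y$ because the constraints are jointly convex in $(w,y)$. The bound follows from $\|w\|\le1$, and it implies continuity.

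Fix $x$, $y$ and $r$. Since Lebesgue measure has no atoms, there is an increasing family of sets $A_t$ of measure $t$, $0<t<1$, such that the essential infimum of $x$ on $A_t$ is at least its essential supremum off $A_t$. For these sets, $L(x,t)=\int_{A_t}x$. Put $P:=A_y\setminus A_{y-r}$, $Q:=A_{y+r}\setminus A_y$, and
\[
D:=-\Delta L\big((x,y);(0,r)\big)=\int_Px-\int_Qx.
\]
The function $h:=\sqrt{r/2}\,(\mathbf 1_Q-\mathbf 1_P)$ has norm $r$. Using the indicators of $A_{y-r}\cup Q$ and of $A_y$ in \eqref{eq:lorenz}, we get
\[
L(x+h,y)\ge L(x,y)-D+r\sqrt{r/2},\qquad L(x-h,y)\ge L(x,y)+r\sqrt{r/2}.
\]
Hence $\Delta L((x,y);(h,0))+D\ge\sqrt2\,r^{3/2}$. One of the two terms on the left is at least $r^{3/2}/\sqrt2$. The last assertion follows from \eqref{eq:compare}.
\end{proof}

These lower bounds are uniform in the point. For this reason they survive smoothing, up to a logarithmic factor.

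\begin{theorem}\label{thm:smooth}
Let $X$ and $Y\ne\{0\}$ be Hilbert spaces, with $\dim X=\infty$. Put $\gamma:=1/3$ if $\dim Y=\infty$, and $\gamma:=1/2$ otherwise. There are open balls $U\subset X$ and $V\subset Y$ and a $C^1$ saddle function $K$ on $U\times V$ such that, for every $z\in U\times V$ and every $\alpha>\gamma$, the following hold:
\begin{enumerate}
\item[\rm(i)] $T_K$ is not $\alpha$-stable at $z$;
\item[\rm(ii)] there is a direction $d$ with $\limsup_{t\downarrow0}t^{-1-\alpha}|\Delta K(z;td)|=+\infty$.
\end{enumerate}
In particular, there is no point $z$ at which $K''(z;d)$ exists and is finite for all $d$, and the continuous monotone operator $(\nabla_xK,-\nabla_yK)$ is nowhere G\^ateaux differentiable.
\end{theorem}

\begin{proof}
Take the function \eqref{eq:nested} with $q=2$ if $\dim Y=\infty$, and the function \eqref{eq:lorenz} otherwise. Identify its two underlying spaces with closed subspaces of $X$ and $Y$, and compose it with the orthogonal projections onto these subspaces. We obtain balls $U$ and $V$, constants $\Lambda,c>0$, and a saddle function $L$ that is $\Lambda$-Lipschitz in each variable on $\overline U\times\overline V$, such that
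\begin{equation}\label{eq:rough}
\Omega_L(z;r)>2c\,r^{1+\gamma}\qquad\text{for each $z\in U\times V$ and all small $r>0$.}
\end{equation}

For $\varepsilon>0$, consider the Moreau--Yosida regularization
\[
L_\varepsilon(x,y):=\min_{x'\in\overline U}\max_{y'\in\overline V}\Big\{L(x',y')+\frac{\|x-x'\|^2}{2\varepsilon}-\frac{\|y-y'\|^2}{2\varepsilon}\Big\}.
\]
The minimum and the maximum can be interchanged, by the minimax theorem for continuous saddle functions on closed bounded convex sets \cite[Chapter VI]{ET}. Thus both $L_\varepsilon(\cdot,y)$ and $-L_\varepsilon(x,\cdot)$ are Moreau envelopes of convex functions that are $\Lambda$-Lipschitz on a closed ball. They are therefore convex, with $\varepsilon^{-1}$-Lipschitz gradients. These gradients have norm at most $2\Lambda$ on the respective balls, because the proximal point $x'$ of $x\in\overline U$ satisfies $\|x-x'\|^2/(2\varepsilon)\le\Lambda\|x-x'\|$, and likewise in $y$.

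Comparing gradients with difference quotients, we get, for $x\in U$, $y_1,y_2\in V$ and small $t>0$,
\[
\|\nabla_xL_\varepsilon(x,y_1)-\nabla_xL_\varepsilon(x,y_2)\|\le\frac t\varepsilon+\frac{4\Lambda\|y_1-y_2\|}{t}.
\]
The same holds with the variables interchanged. Hence $L_\varepsilon$ is a $C^1$ saddle function on $U\times V$. Taking $x'=x$ in the min--max form and $y'=y$ in the max--min form gives $|L_\varepsilon-L|\le\Lambda^2\varepsilon/2$ on $U\times V$.

Put
\[
K:=\sum_{n=1}^\infty n^{-2}L_{4^{-n}}.
\]
This series and the series of gradients converge uniformly, so $K$ is a $C^1$ saddle function. Fix $z$ and a small $r>0$, and choose $n$ with $2^{-n}\le r<2^{1-n}$. By \eqref{eq:rough}, there is $d$ in $X\times\{0\}$ or in $\{0\}\times Y$ with $\|d\|\le r$ and
\[
|\Delta L_{4^{-n}}(z;d)|\ge2c\,r^{1+\gamma}-2\Lambda^2r^2\ge c\,r^{1+\gamma}.
\]
In such a direction, the second differences of all the terms of the series have the same sign. Consequently,
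\begin{equation}\label{eq:log}
\Omega_K(z;r)\ge\frac{c\,r^{1+\gamma}}{(1+\log_2(1/r))^2}\qquad\text{for all small }r>0.
\end{equation}
Together with \eqref{eq:compare}, this proves (i).

Suppose that (ii) fails, and fix $t_0>0$ with $B(z,2t_0)\subset U\times V$. The sets
\[
F_k:=\{h\in X\,:\,\|h\|\le1,\ \Delta K(z;(th,0))\le kt^{1+\alpha}\ \ \forall t\in(0,t_0]\},\qquad k=1,2,\dots,
\]
are closed, convex and symmetric, and they cover the closed unit ball. By the Baire theorem, one of them has an interior point, and so contains a ball centered at $0$. Hence $\Delta K(z;(h,0))=O(\|h\|^{1+\alpha})$. The same argument applies to $-K$ in the second variable. Thus $\Omega_K(z;r)=O(r^{1+\alpha})$, which contradicts \eqref{eq:log}.

Finally, if $K''(z;d)$ and $K''(z;-d)$ are finite, then $\Delta K(z;td)=O(t^2)$. The same is true if $\nabla K$ is G\^ateaux differentiable at $z$. So the last assertions follow from (ii) with $\alpha=1$.
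\end{proof}

\begin{remark}
If $\Pi\colon E\to F$ is a bounded linear surjection between Banach spaces and $T$ is monotone on $F$, then $\Pi^*T\Pi$ is monotone on $E$. By the open mapping theorem, it is $\alpha$-stable at $z$ exactly when $T$ is $\alpha$-stable at $\Pi z$. Hence the critical exponent for monotone operators is $1/3$ on every infinite-dimensional Hilbert space, and $(q-1)/(q+1)$ on $\ell_q$ for $1<q\le2$. For $1<q<\infty$, the space $L^q(0,1)$ contains a complemented copy of $\ell_{\min\{q,2\}}$, so its critical exponent is $\min\{(q-1)/(q+1),1/3\}$.
\end{remark}

The exponent $1/3$ also governs monotone equations with polynomial data, as the next example shows.

\begin{example}\label{ex:cubic}
On $L^2(0,1)$, consider the continuous cubic mapping
\[
S(w)(t):=w(t)\int_0^tw(s)^2\,ds.
\]
Direct computations give $\|S(w)\|=\|w\|^3/\sqrt3$ and
\[
\langle S'(w)d,d\rangle=\int_0^1d(t)^2\int_0^tw(s)^2\,ds\,dt+\langle w,d\rangle^2.
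\]
Integrating along a segment and using $\int_0^1(w+\theta d)^2\,d\theta\ge d^2/12$, we obtain
\[
\langle S(w+d)-S(w),d\rangle\ge\|d\|^4/24.
\]
A continuous coercive monotone mapping of a Hilbert space is onto, by the Minty--Browder theorem. So $T:=S^{-1}$ is everywhere defined and monotone, and
\[
\|T(v_1)-T(v_2)\|\le(24\|v_1-v_2\|)^{1/3}.
\]

This exponent is exact at every point. At $0$, this follows from the formula for $\|S(w)\|$. Let $w\ne0$ and $0<R\le\|w\|$. Choose $t$ with $\int_0^tw^2=R^2$, and let $\tilde w$ be obtained from $w$ by changing its sign on $(0,t)$. Then $\|\tilde w-w\|=2R$, while $\|S(\tilde w)-S(w)\|=2R^3/\sqrt3$. Thus there is no right-hand side $v$ at which the solution of $S(w)=v$ is $\alpha$-stable for some $\alpha>1/3$.
\end{example}

\section{Strict solutions of convex programs}\label{sec:programs}

We now express the preceding results as statements about the order of strict solutions. Let $X$ and $Y$ be Hilbert spaces, and let $\varphi\colon X\times Y\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with conjugate $\varphi^*$. Following \cite{RockDual}, we associate with the \emph{canonical parameters} $(x,y)$ the primal and dual problems
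\begin{align}
&\min_{w\in X}\ \varphi(w,y)-\langle x,w\rangle,\tag{P}\label{P}\\
&\min_{\mu\in Y}\ \varphi^*(x,\mu)-\langle y,\mu\rangle.\tag{D}\label{D}
\end{align}
Here $x$ tilts the objective and $y$ shifts the constraints. The negative of the optimal value of \eqref{P},
\[
L(x,y):=\sup_{w\in X}\{\langle x,w\rangle-\varphi(w,y)\},
\]
is convex in $x$ and concave in $y$.

\begin{theorem}\label{thm:programs}
Suppose that $L$ is finite and continuous on a product $U\times V$ of open convex sets.
\begin{enumerate}
\item[\rm(i)] For a dense set of $(x,y)\in U\times V$, the problems \eqref{P} and \eqref{D} have unique solutions, and both solutions are strict of every order $m>4$. If $\dim Y=1$, the same holds for every $m>3$.
\item[\rm(ii)] For $X=Y=U=V=\ell_2$, there is such a $\varphi$ for which, at every $(x,y)$, at least one of the two problems has no strict minimizer of any order $m\in(1,4)$. For $X=U=L^2(0,1)$, $Y=\R$ and $V=(0,1)$, the same holds with $3$ in place of $4$.
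\end{enumerate}
\end{theorem}

The proof rests on the duality between smoothness and growth, which goes back to Asplund and Rockafellar \cite{AR}. We include the short argument.

\begin{lemma}\label{lem:duality}
Let $g$ be a proper convex function on a Hilbert space, finite and continuous near $a$, and let $m>1$. Then $g^*-\langle a,\cdot\rangle$ has a strict minimizer of order $m$ if and only if $\Delta g(a;h)=O(\|h\|^{m'})$.
\end{lemma}

\begin{proof}
We have $g=g^{**}$ near $a$, and the set of minimizers in question is $\partial g(a)\ne\emptyset$. Fix an arbitrary $\bar w\in\partial g(a)$. After a translation and the subtraction of an affine function, we may assume that $a=\bar w=0$ and $g(0)=0$. Then $g\ge0$, so the condition on $\Delta g$ says that $g(h)\le C\|h\|^{m'}$ for $\|h\|\le t_0$, with some $C,t_0>0$. If this holds, then for some $c>0$ and all small $w$,
\[
g^*(w)\ge\sup_{0\le t\le t_0}\big(t\|w\|-Ct^{m'}\big)=c\|w\|^m.
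\]
Conversely, let $g^*(w)\ge c\|w\|^m$ for $\|w\|\le\varepsilon$. By convexity, $g^*(w)\ge c\varepsilon^{m-1}\|w\|$ for $\|w\|\ge\varepsilon$. Hence, for some $C>0$ and all small $h$,
\[
g(h)=g^{**}(h)\le\sup_{t\ge0}\big(t\|h\|-ct^m\big)=C\|h\|^{m'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:programs}]
Fix $(x,y)\in U\times V$. The convex functions $g_1:=L(\cdot,y)$ and $g_2:=-L(x,\cdot)$ are finite on an open set, and so they are proper. Their conjugates are $g_1^*=\varphi(\cdot,y)$ and $g_2^*=\varphi^*(x,\cdot)$. By Lemma \ref{lem:duality}, both \eqref{P} and \eqref{D} have strict minimizers of order $m$ if and only if
\begin{equation}\label{eq:criterion}
\Omega_L((x,y);r)=O(r^{m'}).
\end{equation}
A strict minimizer of a convex function is its only minimizer. Since $4'=4/3$ and $3'=3/2$, assertion (i) follows from \eqref{eq:compare} and Theorems \ref{thm:monotone} and \ref{thm:scalar}.

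For the first part of (ii), take $q=2$ and
\[
\varphi(w,y):=\sum_{k=1}^\infty\frac{y_k^2}{\beta_k(w)}\quad\text{if }\|w\|\le1,\qquad\varphi(w,y):=+\infty\quad\text{otherwise},
\]
with the conventions $0/0=0$ and $t/0=+\infty$ for $t>0$. This function is proper, convex and lower semicontinuous. Since $\varphi(\theta w,y)\le\varphi(w,y)$ for $0<\theta<1$, the associated function $L$ is \eqref{eq:nested}. For the second part, let $\varphi$ be zero on the closed convex set $\{(w,y):0\le w\le1,\ \int_0^1w=y\}$ and $+\infty$ elsewhere. The associated function is \eqref{eq:lorenz}. By Theorems \ref{thm:nested} and \ref{thm:lorenz}, condition \eqref{eq:criterion} fails at every point for $m<4$ and for $m<3$, respectively. A strict minimizer of some order is also strict of every larger order, so (ii) follows.
\end{proof}

\begin{example}\label{ex:vector}
Let $C\subset X$ be nonempty, closed, bounded and convex, and let $f_1,\dots,f_p$, $p\ge2$, be continuous convex functions that are bounded on $C$. Consider the vector optimization problem
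\begin{equation}\label{VP}
\text{min}_{\,\R^p_+}\ \big(f_1(w)-\langle x,w\rangle,\ f_2(w),\ \dots,\ f_p(w)\big)\quad\text{s.t. }w\in C.\tag{VP}
\end{equation}
Put $\varphi(w,y):=f_1(w)$ if $w\in C$ and $f_j(w)\le y_j$ for $j=2,\dots,p$, and $\varphi(w,y):=+\infty$ otherwise. Then \eqref{P} is the constraint scalarization of \eqref{VP}. A unique solution of \eqref{P} is a strict global efficient solution of \eqref{VP} in the sense of \cite{TYWX}. The solutions of \eqref{D} are, up to sign, the Lagrange multipliers, that is, the trade-off rates between the objectives.

Let $V\subset\R^{p-1}$ be the open convex set of levels $y$ for which the inequalities can be satisfied strictly. Then $L$ is locally bounded on $X\times V$, and Theorem \ref{thm:programs}(i) applies. At a dense set of tilts and levels, the solution and the multiplier are both strict of every order above $4$, and of every order above $3$ if $p=2$.

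The number $3$ cannot be lowered even for two linear objectives. Take $X=L^2(0,1)$, $C=\{w:0\le w\le1\}$, $f_1=0$ and $f_2(w)=\int_0^1w$. Denote the function \eqref{eq:lorenz} by $L_0$. If $\|x-1\|<1/8$, then $L_0(x,3/4)>5/8>L_0(x,1/2)$, so the concave function $L_0(x,\cdot)$ increases on $(0,1/2)$. Hence $L=L_0$ for such $x$ and for $0<y<1/2$. By Theorem \ref{thm:lorenz}, condition \eqref{eq:criterion} fails for every $m<3$ throughout this open set of parameters.
\end{example}

\begin{remark}
If $X$ and $Y$ are finite-dimensional, Mignot's theorem gives \eqref{eq:criterion} with $m=2$ almost everywhere. In Hilbert spaces, Fabian's theorem gives the order $2$ densely for \eqref{P} alone and for \eqref{D} alone. Theorem \ref{thm:programs}(ii) shows that these two dense sets of parameters can be disjoint. In those examples, no second-order sufficient condition that implies strictness of order $2$ can hold for both problems at the same parameter, whichever generalized derivative it uses.
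\end{remark}

\begin{remark}
Two questions are not settled here. First, we do not know whether the exponential factor in \eqref{eq:modulus} can be replaced by a constant. Accordingly, we do not know whether the orders $4$ and $3$ are themselves always attained in Theorem \ref{thm:programs}(i). Second, for saddle functions on a product of Hilbert spaces with $\dim X=\infty$ and $2\le\dim Y<\infty$, Theorems \ref{thm:monotone} and \ref{thm:smooth} only place the critical exponent in $[1/3,1/2]$.
\end{remark}

\end{document}
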